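# HOW MANY RIDGE FUNCTIONS FORCE THE FULL-DIMENSIONAL RATE IN ESTIMATION OF A DENSITY AT A POINT

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density on $\mathbb R^m$ which, on the unit ball, is a polynomial of degree less than $s$ plus an average of $N$ functions of smoothness $s$, each depending only on a $d$-dimensional projection, $d<m$. The projections need not be separated or independent. For fixed $m,d,s$ and smoothness constant, and all large sample sizes $n$, we find the minimax error in estimating $f(0)$, up to constants that do not depend on $N$. With $D=n^{(m-d)/(2s+m)}$, the error is $(V/n)^{s/(2s+d)}$. If the projections are unknown, then $V=N^2\log(1+D/N^2)$ for $d=1$ and $V=\min(N^2\log n,D)$ for $d\ge2$. If they are known and in least favorable position, then $V=\min(N,D)$. In particular, for $d=1$ and unknown directions, Farrell's lower bound $n^{-s/(2s+m)}$ persists exactly when $N$ is at least of order $\sqrt D$.

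## 1. Introduction

This paper takes up the multivariate lower bound of Farrell [7]. Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^m$, $m\ge2$, and let $\gamma_n$ denote an estimator of $f(0)$. Farrell's Theorem 1.1 says that intervals $\gamma_n\pm a_n$ can have coverage tending to one, uniformly over densities of smoothness $s$, only if $a_nn^{s/(2s+m)}\to\infty$. We ask how small the class of densities can be made without losing this conclusion.

The construction in [7] suggests which classes to try. The perturbation (2.18) there has the form $m^{-1}\sum_i g(x_i)$. It is an average of $m$ ridge functions, that is, functions of one linear form. It is asserted in (2.19) of [7] to vanish outside a small ball. For $m\ge2$ this is not so: far out on a coordinate axis, $m-1$ of the terms keep their values at the origin. The theorem is unaffected, since a compactly supported perturbation can be used instead; see Stone [15]. But the question remains whether averages of ridge functions can force the $m$-dimensional rate, and how many are needed. We answer it by finding the minimax rate for every number $N$ of terms.

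For a fixed number of terms, such models are known to avoid the $m$-dimensional rate. Under integrated square error this goes back to Stone [16] for additive regression and Chen [5] for projection pursuit. Goldenshluger and Lepski [8] treat the supremum norm in white noise, for linearly independent directions. Klusowski and Barron [11] give lower bounds for combinations of many ridge functions under integrated square error.

At a point, Lepski and Serdyukova [13] prove the lower bound $(n^{-1}\log n)^{s/(2s+1)}$ for one ridge function of unknown direction in white noise, and attain it adaptively in the plane. Serdyukova [14] extends the lower bound to one function of several linear forms. Lepski and Rebelles [12] find a similar logarithm for bivariate densities that factor after an unknown rotation. Our lower bound for $N=1$ is the analogue of these results. We know of no earlier determination of the pointwise rate when $N$ grows with $n$.

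We now define the classes. Fix $s>0$, $\alpha>0$ and $1\le d<m$. Let $k$ be the largest integer less than $s$, let $q=m-d$, and let $B_t=\{x\in\mathbb R^m:|x|\le t\}$. Let $\mathcal U$ be the set of $d\times m$ matrices with orthonormal rows, metrized by the operator norm. We call its members *directions*. For $\mathbf U=(U_1,\dots,U_N)\in\mathcal U^N$, consider densities satisfying

$$f(x)=p(x)+\sum_{i=1}^N g_i(U_ix),\qquad x\in B_1,\tag{1.1}$$

where $p$ is a polynomial of degree at most $k$ and the $g_i$ are Borel functions on $\mathbb R^d$. As in [7], there are two kinds of smoothness condition. In Case I we impose only a condition at the origin,

$$|g_i(y)|\le\alpha_i|y|^s\ \text{ for all }y,\qquad \alpha_1+\dots+\alpha_N\le\alpha.\tag{1.2}$$

In Case II we require (1.2) with every $\alpha_i=\alpha/N$, and also that $g_i$ have continuous partial derivatives of order $k$ satisfying

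$$|\partial^\nu g_i(y)-\partial^\nu g_i(z)|\le(\alpha/N)|y-z|^{s-k},\qquad |\nu|=k.\tag{1.3}$$

Thus in Case II the sum in (1.1) is an average of $N$ functions with Hölder constant $\alpha$.

In either case, $\mathcal F(\mathbf U)$ denotes the resulting set of densities, and $\mathcal F_N$ is the union of these sets over all $\mathbf U\in\mathcal U^N$. **The three theorems hold in both cases.** We prove the lower bounds in Case II and the upper bounds in Case I. The constants $c,C,n_0$ depend only on $m,d,s,\alpha$ and may change from line to line. Put

$$h_0=n^{-1/(2s+m)},\qquad D=h_0^{-q}=n^{(m-d)/(2s+m)}.\tag{1.4}$$

Note that $(D/n)^{1/(2s+d)}=h_0$.

**Theorem 1.1** (unknown directions). *Let $n\ge n_0$ and $N\ge1$. Put $r=(V/n)^{s/(2s+d)}$, where*

$$V=N^2\log(1+D/N^2)\ \text{ if }d=1,\qquad V=\min(N^2\log n,\,D)\ \text{ if }d\ge2.\tag{1.5}$$

*For every estimator $\gamma_n$ and every $a>0$,*

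$$\inf_{f\in\mathcal F_N}P_f(|\gamma_n-f(0)|\le ar)\le C\sqrt a.\tag{1.6}$$

*There is an estimator, depending on $N$ and the fixed parameters, for which*

$$\sup_{f\in\mathcal F_N}E_f(\gamma_n-f(0))^2\le Cr^2.\tag{1.7}$$

**Theorem 1.2** (known directions). *Let $n\ge n_0$, $N\ge1$ and $r=(\min(N,D)/n)^{s/(2s+d)}$. For every $\mathbf U\in\mathcal U^N$ there is a kernel estimator satisfying (1.7) with $\mathcal F(\mathbf U)$ in place of $\mathcal F_N$. For some $\mathbf U$, depending on $n$ and $N$, inequality (1.6) holds for all $\gamma_n$ and $a$ with $\mathcal F(\mathbf U)$ in place of $\mathcal F_N$.*

**Theorem 1.3.** *Let $\{N_n\}$ be a sequence of positive integers. Consider the assertion that, for all $\{\gamma_n\}$ and $\{a_n\}$,*

$$\inf_{f\in\mathcal F_{N_n}}P_f(|\gamma_n-f(0)|\le a_n)\to1\quad\text{implies}\quad a_nn^{s/(2s+m)}\to\infty.\tag{1.8}$$

*If $d=1$, the assertion is true if and only if $\liminf N_n^2/D>0$. If $d\ge2$, it is true if and only if $N_n^2(\log n)/D\to\infty$.*

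By Theorem 1.2, no average of $m$ functions of the separate coordinates, with bounded smoothness constant, can yield the $m$-dimensional rate. That takes order $D$ known directions. If the directions are unknown, order $\sqrt D$ are necessary and sufficient for $d=1$. For example, when $m=s=2$, the rate $n^{-1/3}$ is reached with $n^{1/6}$ known directions or $n^{1/12}$ unknown ones.

For $d=1$, the quantity $V$ is the order of the minimax risk for the sum of the coordinates of an $N$-sparse normal mean in $\mathbb R^D$; see Cai and Low [3] and Collier, Comminges and Tsybakov [6]. Our problem has no orthogonal coordinates, since the directions range over a continuum and may cluster. For $d\ge2$ the sparse-mean formula fails: the full factor $\log n$ remains until the $m$-dimensional rate is reached.

No bound on $f$ has been assumed. The following lemma supplies one.

**Lemma 1.4.** *If $f\in\mathcal F_N$, then the coefficients of $p$ are bounded by $C$, and $f\le C$ on $B_1$.*

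**Proof.** On $B_1$ we have $|f-p|\le\alpha$, so $\int_{B_1}|p|\le1+\alpha\operatorname{vol}(B_1)$. All norms on the polynomials of degree at most $k$ are equivalent. ∎

Section 2a perturbs a flat density by an average of ridge functions with random directions. Sections 2b and 2c construct the kernels for the upper bounds. The theorems are proved in Section 3.

Several tools are borrowed. The use of the Cauchy–Schwarz inequality is that of [7], applied to mixtures as in [3] and [6]. The use of translation invariance in Lemma 2.4 follows an idea of Borwein and Erdélyi [1]. Combining estimators built for pairs of convex classes follows [3] and Juditsky and Nemirovski [10]. Thresholding of ridge coefficients is in the spirit of Candès [4].

## 2a. Constructions for the lower bounds

Fix a smooth function $w$ with $0\le w\le1$, equal to 1 on $B_1$ and to 0 outside $B_2$. Fix a density $f_0$ equal to a constant $b>0$ on $B_7$, and a point $x_0$ with $|x_0|=5$. Let $\mu$ be the uniform distribution on $\{\xi\in\mathbb R^d:1\le|\xi|\le2\}$, and put

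$$\phi(y)=\int\cos(\xi\cdot y)\,\mu(d\xi).$$

For $0<h\le1$ and $\epsilon\ge0$, define

$$e_{\mathbf U}(x)=\frac{\epsilon h^s}{N}\,w(x)\sum_{i=1}^N\phi(U_ix/h),\qquad f_{\mathbf U}(x)=f_0(x)+e_{\mathbf U}(x)-e_{\mathbf U}(x-x_0).\tag{2.1}$$

Then $f_{\mathbf U}(0)=b+\epsilon h^s$, whatever the directions.

All derivatives of $\phi$ are bounded. If $\phi_k$ is its Taylor polynomial of degree $k$ at 0, then $h^s(\phi-\phi_k)(y/h)$ satisfies bounds of the forms (1.2) and (1.3), with constants independent of $h$. Hence there is $\epsilon_1\in(0,b]$ such that, for $\epsilon\le\epsilon_1$, the function $f_{\mathbf U}$ is a density satisfying the conditions of Case II with $\alpha/2$ in place of $\alpha$. We assume $\epsilon\le\epsilon_1$ from now on.

If $N'\ge N$, we may split each term into $\lfloor N'/N\rfloor\ge N'/(2N)$ equal parts and add zero terms. Therefore

$$f_{\mathbf U}\in\mathcal F(\mathbf U),\qquad f_{\mathbf U}\in\mathcal F_{N'}\ \text{ for all }N'\ge N.\tag{2.2}$$

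Let $P_0,E_0$ refer to a sample from $f_0$, and let $L_{\mathbf U}=\prod_{j\le n}f_{\mathbf U}(X_j)/f_0(X_j)$. Write $[U]$ for the row space of $U$. We measure the overlap of two directions by

$$\rho(U,W)=\operatorname{ave}_v\,\bigl(1+\operatorname{dist}(v,[U])/h\bigr)^{-m},\tag{2.3}$$

where the average is over the unit vectors $v$ of $[W]$. Thus $0\le\rho\le1$.

**Lemma 2.1.** *There is a constant $C_1$ such that, with $\lambda=C_1\epsilon^2nh^{2s+d}/N^2$,*

$$E_0L_{\mathbf U}L_{\mathbf W}\le\exp\Bigl(\lambda\sum_{i,j}\rho(U_i,W_j)\Bigr).\tag{2.4}$$

**Proof.** The two copies of the perturbation in (2.1) have disjoint supports in $B_7$. Hence

$$E_0L_{\mathbf U}L_{\mathbf W}=\Bigl(1+\frac2b\int e_{\mathbf U}e_{\mathbf W}\Bigr)^n\le\exp\Bigl(\frac{2n}b\int e_{\mathbf U}e_{\mathbf W}\Bigr).$$

Since $\mu$ is symmetric,

$$\int w(x)^2\phi(Ux/h)\phi(Wx/h)\,dx=\iint\widehat{w^2}\bigl((U^T\xi-W^T\zeta)/h\bigr)\,\mu(d\xi)\mu(d\zeta).$$

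Put $z=W^T\zeta$. Then $|U^T\xi-z|^2=|\xi-Uz|^2+\operatorname{dist}(z,[U])^2$. By the rapid decay of $\widehat{w^2}$, the integrand has absolute value at most

$$C\bigl(1+|\xi-Uz|/h\bigr)^{-d-1}\bigl(1+\operatorname{dist}(z,[U])/h\bigr)^{-m}.$$

The first factor integrates in $\xi$ to at most $Ch^d$. Moreover $|z|\ge1$, and $z/|z|$ is uniform on the unit sphere of $[W]$. So the double integral is at most $Ch^d\rho(U,W)$. Summing over $i$ and $j$ gives (2.4). ∎

**Lemma 2.2.** *Suppose one of $U,W$ is fixed and the other has the rotation invariant distribution on $\mathcal U$. Then*

$$E\rho(U,W)\le Ch^q,\tag{2.5}$$

$$E\rho(U,W)^2\le Ch^{q+1/3}\qquad\text{if }d\ge2.\tag{2.6}$$

**Proof.** A common rotation of $U$ and $W$ leaves $\rho$ unchanged, so we may take $W$ fixed. For a unit vector $v$, the variable $\operatorname{dist}(v,[U])^2$ has the beta distribution with parameters $q/2$ and $d/2$. Thus $P(\operatorname{dist}(v,[U])\le t)\le Ct^q$. Since $m>q$, summation over $t=2^jh$ gives (2.5).

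Now let $d\ge2$. Let $\Delta^2$ be the largest eigenvalue of the quadratic form $\operatorname{dist}(v,[U])^2$ on $[W]$, with unit eigenvector $v_1$. Then $\operatorname{dist}(v,[U])\ge\Delta|v\cdot v_1|$. Because $d\ge2$, the proportion of unit vectors in $[W]$ with $|v\cdot v_1|\le t$ is at most $Ct$. It follows that $\rho\le Ch/\Delta$.

If $\Delta\le t\le1/2$, then $[U]$ is the graph of a linear map from $[W]$ to $[W]^\perp$ of norm at most $2t$. These maps form a chart of dimension $dq$, in which the invariant measure has a bounded density. Hence $P(\Delta\le t)\le Ct^{dq}$. Splitting at $\Delta=h^{2/3}$, we get

$$E\rho^2\le Ch^{1/3}E\rho+Ch^{4q/3}\le Ch^{q+1/3}.\qquad∎$$

**Lemma 2.3.** *There are constants $M\ge1$ and $h_1>0$ with the following property. If $h\le h_1$ and $Nh^q\le h^{1/3}$, then there is a distribution on $\mathcal U^N$, not depending on $\epsilon$, under which the average $\bar L$ of $L_{\mathbf U}$ satisfies*

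$$E_0\bar L^2\le2\exp\bigl(CN^2h^q(e^{M\lambda}-1)\bigr),\tag{2.7}$$

$$E_0\bar L^2\le2\exp\bigl(CN^2h^q\lambda(1+h^{1/3}e^{2M\lambda})\bigr)\qquad\text{if }d\ge2.\tag{2.8}$$

**Proof.** Let $W_1,\dots,W_N$ be independent and rotation invariant, and put $Z(U)=\sum_j\rho(U,W_j)$. For fixed $U$, convexity gives $h^{-\rho/3}\le1+h^{-1/3}\rho$. By (2.5) and Markov's inequality,

$$P(Z(U)\ge t)\le h^{t/3}\exp(CNh^{q-1/3})\le Ch^{t/3}.$$

Take an $h$-net of $\mathcal U$ with at most $Ch^{-md}$ members. Moving $U$ by at most $h$ changes the distance in (2.3) by at most $2h$, and hence changes $Z(U)$ by a factor of at most $3^m$. Taking $t=3(md+1)$ and $M=3^mt$, we find that

$$\sup_U Z(U)\le M\tag{2.9}$$

with probability at least $1-Ch$.

Write $E_U$ for the average over a rotation invariant $U$. If $d\ge2$, then independence of the $W_j$ and Lemma 2.2 give, for each $U$,

$$EZ(U)^2\le CNh^{q+1/3}+CN^2h^{2q}\le CNh^{q+1/3}.$$

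By Fubini's theorem and Markov's inequality, with probability at least $3/4$,

$$E_UZ(U)^2\le CNh^{q+1/3}.\tag{2.10}$$

Let $G$ be the set of $\mathbf W$ for which (2.9) holds, together with (2.10) if $d\ge2$. For small $h$, $P(G)\ge1/2$. Our distribution is that of $\mathbf W$ conditioned on $G$. Average (2.4) over two independent draws, and remove the conditioning on $\mathbf U$ at the cost of a factor 2. This gives

$$E_0\bar L^2\le2\sup_{\mathbf W\in G}\bigl(E_Ue^{\lambda Z(U)}\bigr)^N.$$

For every $\mathbf W$, (2.5) gives $E_UZ\le CNh^q$. For $0\le Z\le M$ we have both

$$e^{\lambda Z}\le1+(e^{M\lambda}-1)Z/M,\qquad e^{\lambda Z}\le1+\lambda Z+\lambda e^{2M\lambda}Z^2.$$

The first inequality yields (2.7). The second, with (2.10), yields (2.8). ∎

## 2b. A kernel for given directions

Let $\kappa$ be a real radial Schwartz function whose Fourier transform is 1 on $B_1$ and 0 outside $B_2$. Put $\kappa_h(x)=h^{-m}\kappa(x/h)$. Convolution with $\kappa_h$ reproduces polynomials.

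Let $\omega(x)=w(2x)$. By (1.2) and Lemma 1.4, every $f\in\mathcal F_N$ satisfies $|\omega f-p|\le C|x|^s$ on all of $\mathbb R^m$. Since $p(0)=f(0)$,

$$\Bigl|\int\omega\kappa_hf-f(0)\Bigr|\le Ch^s.\tag{2.11}$$

The next lemma obtains the same bias with a smaller variance.

**Lemma 2.4.** *Let $\mathbf W\in\mathcal U^N$ and $0<h\le1$. There is a function $K$, vanishing outside $B_1$, such that*

$$\int K^2\le C\min(Nh^{-d},h^{-m}),\qquad\Bigl|\int Kf-f(0)\Bigr|\le Ch^s.\tag{2.12}$$

*The second inequality holds for all $f\in\mathcal F(\mathbf U)$, where $\mathbf U$ is any finite list of directions, each within $h^{s+m+1}$ of some $W_j$.*

**Proof.** Let $J=\lceil e^2/h\rceil$. Let $\mathcal P$ be the space spanned by the polynomials of degree at most $k$ in $x$ and the polynomials of degree less than $J$ in $W_jx$, $1\le j\le N$. This space is translation invariant, and

$$\dim\mathcal P\le C+\min(NJ^d,J^m)\le C\min(Nh^{-d},h^{-m}).$$

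Let $\{P_l\}$ be a basis of $\mathcal P$ that is orthonormal in $L_2(B_{1/4})$. The integral of $\sum_lP_l^2$ over $B_{1/4}$ is $\dim\mathcal P$. So there is $z\in B_{1/4}$ with $\sum_lP_l(z)^2\le C\dim\mathcal P$. Define

$$Q(x)=\sum_lP_l(z)P_l(z+x)\,1_{B_{1/4}}(z+x).$$

Then $Q$ vanishes outside $B_{1/2}$, and $\int Q^2\le C\dim\mathcal P$. In particular, $\int|Q|\le Ch^{-m/2}$. If $P\in\mathcal P$, expanding $P(\cdot-z)\in\mathcal P$ in the basis gives $\int QP=P(0)$.

Set $K=Q*(\kappa_h1_{B_{1/2}})$. Young's inequality gives the first part of (2.12).

For the second part, redefine each $g_i$ to be zero outside the unit ball. This does not affect (1.1), and it makes $|g_i|\le\alpha_i$. Let $F$ be the right side of (1.1), now considered on $\mathbb R^m$, and let $F_h=F*\kappa_h$. By (1.2), $|F_h(0)-f(0)|\le Ch^s$. By the rapid decay of $\kappa$,

$$\Bigl|\int_{B_{1/2}}\kappa_h(y)f(x+y)\,dy-F_h(x)\Bigr|\le Ch^{s+m},\qquad x\in B_{1/2}.\tag{2.13}$$

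We have $F_h(x)=p(x)+\sum_iG_i(U_ix)$, where $G_i(y)=\int g_i(y+U_it)\kappa_h(t)\,dt$. The function $G_i$ is bounded by $C\alpha_i$, and its spectrum lies in the ball of radius $2/h$. By Bernstein's inequality for such functions, its directional derivatives of order $j$ are bounded by $C\alpha_i(2/h)^j$, with $C$ independent of $j$.

Make two changes in $G_i(U_ix)$ for $x\in B_{1/2}$. First replace $U_i$ by a nearest $W_j$, with error at most $C\alpha_ih^{s+m}$. Then replace $G_i$ by its Taylor polynomial of degree $J-1$ at 0, with error at most

$$C\alpha_ih^{-J}/J!\le C\alpha_ie^{-J}\le C\alpha_ih^{s+m}.$$

This produces $P\in\mathcal P$ with $P(0)=F_h(0)$ and $|P-F_h|\le Ch^{s+m}$ on $B_{1/2}$. Together with (2.13), it gives

$$\Bigl|\int Kf-F_h(0)\Bigr|\le Ch^{s+m}\int|Q|\le Ch^s.\qquad∎$$

## 2c. Ridge kernels for $d=1$

Here directions are unit vectors. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^m$, and put $\beta(u,v)=(1-(u\cdot v)^2)^{1/2}$. For $0<\delta\le1$, inequality (2.5) reads

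$$\int(1+\beta(u,v)/\delta)^{-m}\,\sigma(du)\le C\delta^{m-1}.\tag{2.14}$$

The Fourier transform of $\kappa-\kappa_2$ is a smooth radial function $\Psi(|\xi|)$ supported in $1/2\le|\xi|\le2$. Fourier inversion in polar coordinates gives

$$\kappa(x)-\kappa_2(x)=\int\chi(u\cdot x)\,\sigma(du),\qquad\chi(t)=c_m\int_{1/2}^2\Psi(z)z^{m-1}\cos(zt)\,dz.$$

The spectrum of $\chi$ avoids 0. So for each $l\ge0$, $\chi$ is the $l$th derivative of a Schwartz function $\chi_l$. Put $K_u(x)=\omega(x)\chi(u\cdot x/\delta)$, suppressing $\delta$ in the notation. Then

$$|K_u|\le C,\qquad\int K_u^2\le C\delta,\qquad\omega\cdot(\kappa_\delta-\kappa_{2\delta})=\delta^{-m}\int K_u\,\sigma(du).\tag{2.15}$$

**Lemma 2.5.** *Let $f\in\mathcal F(u_1,\dots,u_N)$ and $A>0$. With a constant $C_A$ depending also on $A$,*

$$\Bigl|\int K_uf\Bigr|\le C_A\delta^{1+s}\sum_{i=1}^N(\alpha_i+N^{-1})\bigl(1+\beta(u,u_i)/\delta\bigr)^{-A}.\tag{2.16}$$

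*For every bounded measurable function $a$ on the sphere,*

$$\int\Bigl(\int a(u)K_u(x)\,\sigma(du)\Bigr)^2dx\le C\delta^m\int a^2\,d\sigma.\tag{2.17}$$

**Proof.** Let $v$ be a unit vector and write $\beta=\beta(u,v)$. If $\beta>0$, there is a unit vector $v'$ orthogonal to $v$ with $u\cdot v'=\beta$. Any function $g(v\cdot x)$ is constant along $v'$. If $\beta>\delta$, integrate by parts $l$ times along $v'$; otherwise take $l=0$. In either case,

$$\Bigl|\int K_u(x)g(v\cdot x)\,dx\Bigr|\le C_l(1+\beta/\delta)^{-l}\int_{B_1}|\chi_l(u\cdot x/\delta)|\,|g(v\cdot x)|\,dx.\tag{2.18}$$

No derivative of $g$ is needed.

On $B_1$ we have $|v\cdot x|\le|u\cdot x|+\beta$. Thus for $g=g_i$ and $v=u_i$, the last integral is at most $C_l\alpha_i\delta(\delta+\beta)^s$. Taking $l\ge A+s$ when $\beta>\delta$ gives the terms containing $\alpha_i$ in (2.16).

Integration by parts along $u$, together with Lemma 1.4, gives $|\int K_up|\le C_A\delta^{1+s+A}$. Since $1+\beta/\delta\le2/\delta$, this is covered by the terms containing $N^{-1}$.

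The argument for (2.18) also applies with $\omega^2$ in place of $\omega$ and with the bounded function $g=\chi(\cdot/\delta)$. It gives

$$\Bigl|\int K_uK_v\Bigr|\le C\delta(1+\beta(u,v)/\delta)^{-m}.$$

Now (2.17) follows from $2|a(u)a(v)|\le a(u)^2+a(v)^2$ and (2.14). ∎

## 3. Proofs of the theorems

**Proof of Theorem 1.1.** The quantity $V$ is nondecreasing in $N$ and is at most $D$. It is at least $cD$ for $N\ge\lfloor\sqrt D\rfloor$.

*The lower bound.* By these facts and (2.2), it is enough to prove (1.6) for $N\le\sqrt D$, using only the densities (2.1). Take $h=(V/n)^{1/(2s+d)}$. Then

$$h^s=r,\qquad h\le h_0,\qquad h^q\le1/D,\qquad\lambda=C_1\epsilon^2V/N^2.$$

Also $Nh^{q-1/3}\le h_0^{q/2-1/3}\to0$, so Lemma 2.3 applies for $n\ge n_0$.

If $d=1$ and $MC_1\epsilon^2\le1$, then $e^{M\lambda}-1\le D/N^2$, and the right side of (2.7) is bounded. If $d\ge2$, then $N^2h^q\lambda\le C_1\epsilon^2$ and $\lambda\le C_1\epsilon^2\log n$. For $\epsilon$ below a fixed constant this gives $h^{1/3}e^{2M\lambda}\le1$, and the right side of (2.8) is bounded. So there is a constant $\epsilon_0\in(0,\epsilon_1]$ such that

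$$E_0\bar L^2\le C\qquad\text{for }0\le\epsilon\le\epsilon_0.\tag{3.1}$$

Let $A_\epsilon$ be the event $|\gamma_n-b-\epsilon r|\le ar$. By Fubini's theorem, $\int_0^{\epsilon_0}P_0(A_\epsilon)\,d\epsilon\le2a$. Choose $\epsilon$ with $P_0(A_\epsilon)\le2a/\epsilon_0$. Every density in the corresponding mixture has the value $b+\epsilon r$ at 0. Hence

$$\inf_fP_f(|\gamma_n-f(0)|\le ar)\le E_0\bar L1_{A_\epsilon}\le\bigl(E_0\bar L^2\cdot P_0(A_\epsilon)\bigr)^{1/2}\le C\sqrt a.\tag{3.2}$$

*The upper bound for large $N$.* By (2.11) and Lemma 1.4, the estimator $n^{-1}\sum_j(\omega\kappa_{h_0})(X_j)$ has mean square error at most $Ch_0^{2s}$. This proves (1.7) when $N>\sqrt D$. It also proves (1.7) when $d\ge2$ and $N^2\log n\ge D$. From now on let $N\le\sqrt D$.

*The upper bound for $d\ge2$.* Put $h=(N^2n^{-1}\log n)^{1/(2s+d)}$, which is at most 1 for large $n$. Let $\mathcal N$ be an $h^{s+m+1}$-net of $\mathcal U$ with $|\mathcal N|\le n^C$. Let $R$ be the least odd integer with $2|\mathcal N|^Ne^{-R/8}\le1/n$. Then $R\le CN\log n\le n$.

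Form $R$ disjoint blocks of $\lfloor n/R\rfloor$ observations. For $\mathbf W,\mathbf W'\in\mathcal N^N$, take the kernel $K$ of Lemma 2.4 for the combined list of $2N$ directions. Let $T(\mathbf W,\mathbf W')$ be the median of the $R$ block averages of $K(X_j)$. Define

$$\gamma_n=\min_{\mathbf W}\max_{\mathbf W'}T(\mathbf W,\mathbf W').$$

Given $f\in\mathcal F_N$, let $\mathbf W^*$ consist of net points nearest to its directions. For any pair containing $\mathbf W^*$, a block average has bias at most $Ch^s$ and variance at most $CRNh^{-d}/n\le Ch^{2s}$. So it is within $Ch^s$ of $f(0)$ with probability at least $3/4$. By Hoeffding's inequality, the same is true of the median with probability at least $1-e^{-R/8}$. Since

$$\min_{\mathbf W}T(\mathbf W,\mathbf W^*)\le\gamma_n\le\max_{\mathbf W'}T(\mathbf W^*,\mathbf W'),$$

a union bound gives, for all $N\le\sqrt D$,

$$\sup_{f\in\mathcal F_N}P_f\bigl(|\gamma_n-f(0)|>C(N^2n^{-1}\log n)^{s/(2s+d)}\bigr)\le1/n.\tag{3.3}$$

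Truncate $\gamma_n$ to the interval $[0,C]$ supplied by Lemma 1.4. Its mean square error is then at most $Ch^{2s}+C/n\le Ch^{2s}$. This completes the case $d\ge2$.

*The upper bound for $d=1$.* Put $\ell=\log(1+D/N^2)\ge\log2$, and define $h$ by $nh^{2s+1}=V=N^2\ell$. Then

$$1\ge h/h_0=(V/D)^{1/(2s+1)}\ge V/D\ge e^{-\ell}\log2.\tag{3.4}$$

Fix a smooth odd function $H$ with $H(t)=0$ for $|t|\le1$ and $H(t)=t$ for $|t|\ge2$. Write $H_\tau(t)=\tau H(t/\tau)$. Let $\delta$ run through the numbers $2^{-j}\ge h$, $j\ge1$. For each $\delta$, put

$$\theta(u)=\int K_uf,\qquad\hat\theta(u)=\frac1n\sum_{j=1}^nK_u(X_j),\qquad\tau=\Lambda(\ell\delta/n)^{1/2},$$

$$t_\delta=\delta^{-m}\int\theta\,d\sigma,\qquad T_\delta=\delta^{-m}\int H_\tau(\hat\theta)\,d\sigma.$$

The constant $\Lambda\ge1$ will be chosen below, depending only on $m,s,\alpha$. The estimator is

$$\gamma_n=\frac1n\sum_{j=1}^n(\omega\kappa)(X_j)+\sum_\delta T_\delta.$$

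By (2.15) and (2.11), the number $\int\omega\kappa f+\sum_\delta t_\delta$ is within $Ch^s$ of $f(0)$. The first term of $\gamma_n$ has variance at most $C/n\le Ch^{2s}$. By Minkowski's inequality and summation of a geometric series, it therefore suffices to prove

$$\bigl(E_f(T_\delta-t_\delta)^2\bigr)^{1/2}\le Ch^s(h/\delta)^{1/4}.\tag{3.5}$$

We first show that few directions have a large coefficient. Let

$$I=\int\min(1,|\theta|/\tau)\,d\sigma,\qquad\eta=1/(4s+2).$$

Apply (2.16) with $A=m/\eta$, the inequality $\min(1,\sum x_i)\le\sum x_i^\eta$, and (2.14). By concavity, $\sum_i(\alpha_i+N^{-1})^\eta\le CN^{1-\eta}$. Since $N\tau=\Lambda h^{s+1/2}\delta^{1/2}$, we obtain

$$I\le CN\delta^{m-1}\Bigl(\frac{\delta^{1+s}}{N\tau}\Bigr)^\eta\le CN\delta^{m-1}(\delta/h)^{1/4}.\tag{3.6}$$

This holds however the $u_i$ are placed. It follows that

$$\delta^{-m}\tau I\le Ch^s(h/\delta)^{1/4}.\tag{3.7}$$

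Next let $Y=\hat\theta-\theta$. We have $\tau/\delta\le\Lambda h^s$ and $n\tau\ge ch^{-s}$. Thus for $n\ge n_0$ we have $\tau\le\delta$ and $|K_u|/n\le\tau/8$. By (2.15) and Bernstein's exponential inequality,

$$P_f(|Y(u)|>\tau/4)\le\Pi:=2\exp(-c\Lambda^2\ell),\tag{3.8}$$

where $c$ does not depend on $\Lambda$. We now distinguish two ranges of $h$.

Suppose first that $nh^{s+m}<1$. By (3.4),

$$e^\ell\ge cn^{1/(s+m)-1/(2s+m)},$$

so $\ell\ge c\log n$. Since $h\ge1/n$, a sufficiently large $\Lambda$ makes $\Pi\le h^{2(s+m)}$. The quantity $|H_\tau(\hat\theta)-\theta|$ is always bounded by $C$. When $|Y|\le\tau/4$, it equals $|\theta|$ if $|\theta|\le\tau/2$ and is at most $C\tau$ otherwise. So the left side of (3.5) is at most $C\delta^{-m}(\tau I+\Pi^{1/2})$, and (3.5) follows from (3.7).

Suppose now that $nh^{s+m}\ge1$. Here $\ell$ may be bounded, and noise alone may exceed the threshold in many directions. We show that these contributions cancel, treating the bias and the variance separately.

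The function $t-H_\tau(t)$ is bounded by $C\tau$ and has Lipschitz constant $C$. Hence

$$|H_\tau(\theta+Y)-\theta-H_\tau(Y)|\le C\min(|\theta|,\tau).$$

We use the mean central limit theorem [9] in the following form. Let $Z_1,\dots,Z_n$ be independent and identically distributed, with mean 0 and positive variance. Let $Z^*$ be centered normal with the variance of their sum. Then, for every $\varphi$ with Lipschitz constant 1,

$$\bigl|E\varphi\bigl(\textstyle\sum_jZ_j\bigr)-E\varphi(Z^*)\bigr|\le E|Z_1|^3/EZ_1^2.$$

The summands of $Y(u)$ are bounded by $C/n$, and $H_\tau$ is odd with Lipschitz constant $C$. Therefore $|E_fH_\tau(Y)|\le C/n\le Ch^{s+m}$; this is trivial if $Y$ has variance zero. By (3.7),

$$|E_fT_\delta-t_\delta|\le C\delta^{-m}(\tau I+h^{s+m})\le Ch^s(h/\delta)^{1/4}.\tag{3.9}$$

For the variance, put $\tilde\theta(u)=\hat\theta(u)-K_u(X_1)/n$, and let $\tilde T_\delta$ be $T_\delta$ computed from $\tilde\theta$. This does not depend on $X_1$. The Efron–Stein inequality [2, Theorem 3.1] and symmetry give

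$$\operatorname{Var}_fT_\delta\le nE_f(T_\delta-\tilde T_\delta)^2.$$

Let $S=\{u:|\tilde\theta(u)|>\tau/2\}$. Outside $S$, both $H_\tau(\tilde\theta)$ and $H_\tau(\hat\theta)$ vanish. On $S$, Taylor's formula gives

$$\bigl|H_\tau(\hat\theta)-H_\tau(\tilde\theta)-n^{-1}H_\tau'(\tilde\theta)K_u(X_1)\bigr|\le\frac{CK_u(X_1)^2}{n^2\tau}.$$

Condition on $X_2,\dots,X_n$, and recall that $f\le C$ on $B_1$. For the linear term, apply (2.17) with $a=H_\tau'(\tilde\theta)1_S$. For the remainder, use the Cauchy–Schwarz inequality and $\int K_u^4\le C\delta$. The result is

$$\operatorname{Var}_fT_\delta\le Cn\delta^{-2m}\Bigl(\frac{\delta^m}{n^2}+\frac{\delta}{n^4\tau^2}\Bigr)E_f\sigma(S)\le\frac{C\,E_f\sigma(S)}{n\delta^m},$$

because $\tau^2\ge c\delta/n$ and $n\delta^m\ge1$.

If $u\in S$, then $|\theta(u)|>\tau/8$ or $|Y(u)|>\tau/4$. So $E_f\sigma(S)\le8I+\Pi$. Take $\Lambda$ large enough that also $c\Lambda^2\ge2s+m$ in (3.8). Then (3.4) gives

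$$\Pi\le C(h/h_0)^{2s+m}=Cnh^{2s+m}.$$

Using (3.6) and $N\le Cnh^{2s+1}$, we conclude that

$$\operatorname{Var}_fT_\delta\le Ch^{2s}\bigl((h/\delta)^{3/4}+(h/\delta)^m\bigr).$$

Together with (3.9), this proves (3.5). ∎

**Proof of Theorem 1.2.** Let $V=\min(N,D)$ and $h=(V/n)^{1/(2s+d)}\le h_0$. Take the kernel of Lemma 2.4 with $\mathbf W=\mathbf U$. The estimator $n^{-1}\sum_jK(X_j)$ has bias at most $Ch^s$ and variance at most

$$Cn^{-1}\min(Nh^{-d},h^{-m})\le Ch^{2s}.$$

This is the upper bound.

For the lower bound, draw $U_1,\dots,U_N$ independently from the rotation invariant distribution. By (2.5),

$$E\sum_{i,j}\rho(U_i,U_j)\le N+CN^2/D.$$

Fix $\mathbf U$ for which the sum is at most this bound. Lemma 2.1 then gives, for all $\epsilon\le\epsilon_1$,

$$E_0L_{\mathbf U}^2\le\exp\bigl(CV(N^{-1}+D^{-1})\bigr)\le C.$$

This is (3.1) with $\bar L=L_{\mathbf U}$, and the argument for (3.2) applies unchanged. ∎

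**Proof of Theorem 1.3.** Suppose the stated condition on $N_n$ holds. It then also holds for $N=\min(N_n,\lfloor\sqrt D\rfloor)$. By (2.2), the densities built from $N$ directions belong to $\mathcal F_{N_n}$.

Fix $t>0$, and take $h=th_0$ and $\epsilon=\epsilon_1$. Since $Nh^{q-1/3}\to0$, Lemma 2.3 applies for large $n$. We have

$$\lambda=C_1\epsilon_1^2t^{2s+d}D/N^2,\qquad N^2h^q=t^qN^2/D\le t^q.$$

If $d=1$, then $\lambda$ is bounded. If $d\ge2$, then $\lambda=o(\log n)$ and $N^2h^q\lambda$ is constant. By (2.7) or (2.8), $E_0\bar L^2$ stays bounded as $n\to\infty$.

Assume that the coverage in (1.8) tends to one. Then the event $|\gamma_n-b-\epsilon_1h^s|\le a_n$ has probability tending to one under the mixture. By the Cauchy–Schwarz inequality, its $P_0$-probability stays bounded away from zero. Also $P_0(|\gamma_n-b|\le a_n)\to1$, because $f_0\in\mathcal F_{N_n}$. For large $n$ the two events must intersect, so

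$$2a_n\ge\epsilon_1t^sh_0^s.$$

As $t$ is arbitrary, $a_n/h_0^s\to\infty$.

Conversely, suppose the condition fails. If $d=1$, then $N_n^2/D\to0$ along a subsequence, and along it $V/D\to0$ and $r=o(h_0^s)$. By (1.7), the coverage with $a_n=h_0^s$ tends to one along that subsequence. If $d\ge2$, then $N_n^2\log n=O(D)$ along a subsequence, and (3.3) gives coverage tending to one with $a_n=O(h_0^s)$.

For the remaining $n$, use the estimator of Theorem 1.1 with $a_n=1$. The coverage then tends to one along the whole sequence, while $\liminf a_n/h_0^s<\infty$. Thus (1.8) fails. ∎
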